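# Separating the Categories from the Sample Size in the Multi-Class Sauer Lemma

Claude

*Autonomous unpublished manuscript*

**Abstract:** Guaranteed risks for multi-class margin models involve covering numbers, which a generalized Sauer lemma relates to a scale-sensitive dimension. For $Q$ categories, $n$ points and M-fat-shattering dimension $d$, Guermeur's lemma of 2002 bounds their logarithm by a quantity of order $d(Q+\ln n)\ln(nQ/d)$. The later theorems on real-valued functions also give a product of $Q$ by a power of $\ln(n/d)$. This report shows that the two contributions add instead of multiplying. At the radius and scale of the original lemma, the bound becomes $O(d\ln^{3/2}(nQ/d))$, so the covering numbers no longer grow exponentially with $Q$. For packing numbers, and for covers by members of the model, the exact order is $d(Q+\ln^2(en/d))$. For radii on either side of the original one, the leading term is determined with its constant.

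**Key-words:** Multi-class discriminant analysis, covering numbers, M-fat-shattering dimension, generalized Sauer lemma

## 1 Introduction

Since the work of Vapnik and Chervonenkis [14] and Sauer [13], the capacity of a set of functions on a sample has been controlled through the size of the sets it shatters. Alon et al. [2] carried this principle over to real-valued functions, with an entropy growing like the squared logarithm of the sample size. Rudelson and Vershynin [12] brought the exponent arbitrarily close to one by measuring the dimension at a smaller scale, and Aiyer et al. [1] recently reached the optimal scale. For models with $Q$ outputs, Guermeur [8] introduced the M-fat-shattering dimension and proved the corresponding lemma, on which his analysis of the multi-class support vector machines rests. That bound is exponential in $Q$, and the exponent is further multiplied by a logarithm of the sample size. The theorems for real-valued functions remove neither defect. The reason is that the M-fat-shattering dimension counts each point once, however many of the $Q$ outputs vary freely there. Finding the true dependence on $Q$ is the subject of this report.

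Section 2 recalls the framework and the bound to be improved. Section 3 proves a Sauer lemma for vector-valued functions in which the range is paid for at only about $d$ points, and applies it to margin models (Theorems 3, 4 and 5). Section 4 gives lower bounds, several of which match the upper bounds in $d$, $n$ and $Q$ simultaneously. Section 5 compares the results with those of other methods.

## 2 Capacity Measures for Multi-Class Discriminant Models

Let $\mathcal H$ be a set of functions from a set $\mathcal X$ into $\mathbb R^Q$, with $Q\ge3$, and let $\gamma\in(0,1]$. We write $[K]=\{1,\dots,K\}$.

**Definition 1 (Margin functions)** *For $h\in\mathcal H$, let*
$$\Delta h_k(x)=\tfrac12\Big(h_k(x)-\max_{l\ne k}h_l(x)\Big),\qquad k\in[Q].$$
*The set $\Delta\mathcal H^\gamma$ consists of the functions $\Delta h$ with every component clipped to $[-\gamma,\gamma]$. Clipping to $[0,\gamma]$ gives the set $\Delta\mathcal H^\gamma_+$.*

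At each point, one component of $\Delta h$ is nonnegative and all the others are nonpositive.

**Definition 2 (Covering and packing numbers)** *On a finite set $s\subset\mathcal X$, the distance between two functions is $\max_{x\in s}\max_k|f_k(x)-f'_k(x)|$. For a set of functions $\mathcal F$, consider:*

- *the least number of closed balls of radius $r$ that cover $\mathcal F$;*
- *the same number when the centers must belong to $\mathcal F$;*
- *the largest size of a subset of $\mathcal F$ with pairwise distances at least $r$.*

*Their maxima over the sets $s$ of at most $n$ points are denoted by $\mathcal N(r,\mathcal F,n)$, $\mathcal N^{\rm int}(r,\mathcal F,n)$ and $\mathcal M(r,\mathcal F,n)$.*

The first quantity is the $\mathcal N_{\infty,\infty}$ of [8]. For every $r'<r/2$,
$$\mathcal N(r,\mathcal F,n)\le\mathcal N^{\rm int}(r,\mathcal F,n)\le\mathcal M(r,\mathcal F,n)\le\mathcal N(r',\mathcal F,n).\tag{1}$$

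**Definition 3 (M-fat-shattering dimension [8])** *Distinct points $x_1,\dots,x_D$ are M-$\epsilon$-shattered by $\mathcal F$ if there are indices $k_i\in[Q]$ and reals $b_i$ such that, for every $y\in\{-1,1\}^D$, some $f\in\mathcal F$ satisfies $y_i(f_{k_i}(x_i)-b_i)\ge\epsilon$ for all $i$. The supremum of such $D$ is $\text{M-fat}_{\mathcal F}(\epsilon)$.*

The result to be improved is the following. In the guaranteed risk of [8], $n$ is twice the sample size.

**Theorem 1 (Guermeur, Theorem 4 in [8])** *If $d=\text{M-fat}_{\Delta\mathcal H^\gamma}(\gamma/8)<n$, then*
$$\mathcal N(\gamma/2,\Delta\mathcal H^\gamma,n)\le2\,(nQ9^Q)^{d\log_2(9enQ/d)}.$$

Its proof goes through the packing number at the same radius, so we study both quantities. Throughout, $d$ and $n$ are integers with $1\le d\le n$, and
$$u=\ln(en/d).$$

## 3 Covering Numbers and M-fat-shattering Dimension

Like Alon et al. [2], we count shattered configurations. The use of a large power of this count, and the doubly exponential tails that follow, come from Rudelson and Vershynin [12, Section 3]. As in [1, 3], covers are built directly, without passing through packings.

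One difficulty is specific to vector-valued functions. A configuration that already contains a point cannot be extended by a second component at that point, so the count is not superadditive. We overcome this by always working at a point that few shattered configurations contain.

### 3.1 Definitions

In Sections 3.1 and 3.2, any $Q\ge1$ is allowed. The set $\mathcal F$ consists of functions into $[-\gamma,\gamma]^Q$ and satisfies $\text{M-fat}_{\mathcal F}(\epsilon)\le d$, where $0<\epsilon\le\gamma$. We fix a set $s$ of at most $n$ points, and a step $\eta>0$ such that $2\epsilon/\eta$ is an integer.

**Definition 4 (Tests and configurations)** *A test is a triple $(x,k,a)\in s\times[Q]\times\eta\mathbb Z$. A function $f$ is low on it if $f_k(x)\le a$, and high if $f_k(x)\ge a+2\epsilon$. A configuration on $I\subset s$ is a set of tests whose points are distinct and belong to $I$.*

*A set $V\subset\mathcal F$ shatters a configuration if it realizes every low/high pattern on its tests. The number of configurations on $I$ shattered by $V$ is $S_I(V)$.*

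The empty configuration is shattered exactly when $V\ne\emptyset$. A shattered configuration has at most $d$ tests. Their levels lie in $[-\gamma,\gamma-2\epsilon]$, which contains at most $G=2\gamma/\eta$ points of $\eta\mathbb Z$. Hence
$$S_I(V)\le\sum_{i=0}^d\binom ni(QG)^i\le\Big(\frac{enQG}d\Big)^d.\tag{2}$$

**Definition 5 (Indecomposable set)** *Let $\alpha\ge2$. A nonempty set $V\subset\mathcal F$ is $\alpha$-indecomposable on $I$ if every $E\subset V$ satisfies*
$$S_I(E)^\alpha+S_I(V\setminus E)^\alpha\ge S_I(V)^\alpha.$$

**Definition 6 (Covering number of the range)** *$\Lambda(r)$ is the least integer such that, for every $x$, the set $\{f(x):f\in\mathcal F\}$ can be covered by $\Lambda(r)$ closed cubes of half-side $r$.*

### 3.2 Lemmas

We write $I-x$ for $I\setminus\{x\}$.

**Lemma 1** *Let $(x,k,a)$ be a test with $x\in I$. Let $V',V''\subset V$, one consisting of low functions and the other of high functions. Then*
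$$S_I(V')+S_{I-x}(V'')\le S_I(V).$$

**Proof** Let $T$ be a configuration on $I-x$ shattered by $V''$. If $V'$ does not shatter $T$, map $T$ to itself. Otherwise map it to $T\cup\{(x,k,a)\}$. In both cases the image is shattered by $V$ and not by $V'$, and the map is injective. ∎

**Lemma 2** *Let $0<\sigma_0<1$ and $\lambda=(1+\sigma_0)/2$. Suppose that $V$ is $\alpha$-indecomposable on $I$ and that $\sigma=d/|I|\le\sigma_0$. Then there are $x\in I$ and $c\in\mathbb R^Q$ such that the sets*
$$E^\pm_{k,l}=\big\{f\in V:\ \pm(f_k(x)-c_k)\ge(2l-1)\epsilon+\eta/2\big\}$$
*have the following properties, for every $k\in[Q]$.*

1. $S_{I-x}(E^\pm_{k,2})\le\lambda^\alpha S_I(V)$.
2. *If $\lambda^{\alpha/2}\le1-\lambda$, then $S_I(E^\pm_{k,l})\le\tau_l\,S_I(V)$ for all $l\ge1$, where*
$$\tau_l=\max\big(\lambda^{(\alpha/2)^{l-1}},\ \sigma/\lambda\big)\le\lambda.$$

**Proof** Put $\phi(E)=S_I(E)/S_I(V)$. Each configuration shattered by $V$ involves at most $d$ points, so some $x\in I$ occurs in at most a fraction $\sigma$ of them. Fix this $x$ and put $\phi'(E)=S_{I-x}(E)/S_I(V)$. Then
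$$\phi(E)\le\phi'(E)+\sigma\qquad\text{for all }E\subset V.\tag{3}$$

Fix $k$. The quantity $\phi(\{f\in V:f_k(x)\le a\})$ equals $0$ for $a<-\gamma$ and $1$ for $a\ge\gamma$. Let $a$ be the largest point of $\eta\mathbb Z$ at which it is at most $\lambda$, and set $c_k=a+\epsilon+\eta/2$. Then $\phi(E^-_{k,1})\le\lambda$.

By the maximality of $a$ and Lemma 1, applied to the test $(x,k,a+\eta)$, we have $\phi'(E^+_{k,1})\le1-\lambda$. By (3),
$$\phi(E^+_{k,1})\le1-\lambda+\sigma_0=\lambda.$$

Now fix a sign and write $E_l=E^\pm_{k,l}$. The threshold defining $E_l$ belongs to $\eta\mathbb Z$, and that of $E_{l+1}$ lies $2\epsilon$ further out. Lemma 1 therefore applies to $V\setminus E_l$ and $E_{l+1}$. Together with indecomposability, it gives
$$\phi'(E_{l+1})\le1-\phi(V\setminus E_l)\le1-\phi(V\setminus E_l)^\alpha\le\phi(E_l)^\alpha.\tag{4}$$
The case $l=1$ is the first assertion.

For the second, note that $\sigma\le\sigma_0\le\lambda^2$. Thus $\tau_1=\lambda$, and $\tau_l\le\lambda$ for all $l$. If $\phi(E_l)\le\tau_l$, then (3) and (4) give
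$$\phi(E_{l+1})\le\tau_l^\alpha+\sigma\le(1-\lambda)\tau_l^{\alpha/2}+\lambda\,\frac\sigma\lambda\le\max\Big(\tau_l^{\alpha/2},\frac\sigma\lambda\Big)\le\tau_{l+1}.$$
The assertion follows by induction. ∎

We can now prove the central combinatorial result.

**Theorem 2** *Let $j\ge1$ be an integer, $\delta\in(0,1]$ and $r>(2j-1)\epsilon$. If $\text{M-fat}_{\mathcal F}(\epsilon)\le d$, then*
$$\ln\mathcal N(r,\mathcal F,n)\le(1+\delta)\,d\ln\Lambda(r)+C\,d\,\big(\ln^{j+1}(eQ)+u^{1+1/j}\big),$$
*where $C$ depends only on $j$, $\delta$, $r/\gamma$ and $\epsilon/\gamma$.*

**Proof** Choose $\eta$ so that $(2j-1)\epsilon+\eta/2\le r$. Let $\sigma_0=1/(1+\delta)$ and $\lambda=(1+\sigma_0)/2$. Let $\alpha\ge4$ be the least number satisfying
$$\lambda^{\alpha/2}\le1-\lambda,\qquad\lambda^{\alpha-4}\le\frac1{4Q},\qquad\lambda^{(\alpha/2)^j}\le\frac d{nQ}.$$
Then $\alpha=O(\ln(eQ)+u^{1/j})$.

For $i\ge(1+\delta)d$, let $\theta_i=2Q\tau_j^\alpha$, where $\tau_j$ is computed with $\sigma=d/i$. We have $\theta_i\le2Q\lambda^\alpha\le1/2$. Define
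$$C_i=\Lambda(r)^i\quad\text{for }i<(1+\delta)d,\qquad C_i=\frac{C_{i-1}}{1-\theta_i}\quad\text{otherwise.}$$
Let $N_I(V)$ be the least number of balls of radius $r$ covering $V$ on $I$. We claim that
$$N_I(V)\le C_{|I|}\,S_I(V)^\alpha.\tag{5}$$

The proof is by induction on $i=|I|$ and, for fixed $I$, on the integer $S_I(V)$. The claim is immediate if $V=\emptyset$. If $i<(1+\delta)d$, it follows by covering the range at each point.

Suppose next that some $E\subset V$ satisfies $S_I(E)^\alpha+S_I(V\setminus E)^\alpha<S_I(V)^\alpha$. Both parts have a smaller count than $V$, and adding their bounds gives (5).

In the remaining case $V$ is indecomposable and Lemma 2 applies. A function belonging to none of the $2Q$ sets $E^\pm_{k,j}$ is within $r$ of $c$ at the point $x$. Such functions are therefore covered on $I$ by $N_{I-x}(V)$ balls. Each set $E^\pm_{k,j}$ has count at most $\tau_jS_I(V)<S_I(V)$. The induction hypothesis gives
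$$N_I(V)\le(C_{i-1}+\theta_iC_i)\,S_I(V)^\alpha=C_i\,S_I(V)^\alpha,$$
which proves (5).

It remains to bound $C_i$. For $i\ge(1+\delta)d$ we have $d/(\lambda i)\le\lambda$, so
$$\theta_i\le2Q\lambda^{(\alpha/2)^j}+2Q\lambda^{\alpha-4}\frac{d^2}{i^2}\le\frac{2d}n+\frac{d^2}{2i^2}.$$
The sum of these terms over $d<i\le n$ is at most $5d/2$. Since $1/(1-\theta)\le e^{2\theta}$ on $[0,1/2]$, we get $C_i\le\Lambda(r)^{(1+\delta)d}e^{5d}$ for all $i\le n$. By (2) and (5),
$$\ln\mathcal N(r,\mathcal F,n)\le(1+\delta)d\ln\Lambda(r)+5d+\alpha d\,\big(u+\ln(QG)\big).$$
The theorem follows from the estimate of $\alpha$ and the inequality $u\ln(eQ)\le u^{1+1/j}+\ln^{j+1}(eQ)$. ∎

When $\Lambda(r)$ is only polynomial in $Q$, the term $\ln^{j+1}(eQ)$ exceeds $\ln\Lambda(r)$. The next lemma eliminates it for functions with a single active output. It replaces the $Q$ categories by lists whose length does not depend on $Q$. Reducing the labels to short lists is an idea used, for learning algorithms, by Brukhim et al. [5].

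**Lemma 3** *Suppose that every vector $f(x)$ is nonnegative and has at most one nonzero component. Let $\delta\in(0,1]$ and $\ell=(n/d)^{1/\delta}$. Then $\mathcal F$ can be partitioned into at most*
$$e^d\,(enQ/d)^{(1+\delta)d}$$
*parts with the following property. Each part has lists $L(x)\subset[Q]$, $x\in s$, of size at most $\ell$, and its functions satisfy $f_k(x)<2\epsilon$ whenever $k\notin L(x)$.*

**Proof** Let $S^0(V)$ count the configurations on $s$ that are shattered by $V$ and have all their levels equal to $0$. As in (2), $S^0(\mathcal F)\le(enQ/d)^d$.

Fix a nonempty $V$ and a point $x$. The sets $V_k=\{f\in V:f_k(x)\ge2\epsilon\}$ are disjoint. The functions of $V_k$ are high on $(x,k,0)$ and low on $(x,l,0)$ for $l\ne k$. Hence no configuration counted by $S^0(V_k)$ involves $x$. If a configuration $T$ is shattered by $V_k$ and by another set $V_l$, then $V$ shatters $T\cup\{(x,k,0)\}$. Map the pair $(T,k)$ to this extension, or to $T$ if $V_k$ is the only one of these sets that shatters $T$. This map is injective, so
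$$\sum_kS^0(V_k)\le S^0(V).$$

Let $L=\{k:S^0(V_k)\ge S^0(V)/\ell\}$, so that $|L|\le\ell$. Split $V$ into the sets $V_k$ with $k\notin L$, each given the list $\{k\}$ at $x$, and the remainder, given the list $L$. Over these parts, the sum of the $(1+\delta)$-th powers of $S^0$ is at most
$$(1+\ell^{-\delta})\,S^0(V)^{1+\delta}=(1+d/n)\,S^0(V)^{1+\delta}.$$

Starting from $\mathcal F$, perform this splitting on every current part, at each point of $s$ in turn. The final sum is at most $e^dS^0(\mathcal F)^{1+\delta}$, and each nonempty part contributes at least one to it. ∎

### 3.3 Application to the covering numbers of $\Delta\mathcal H^\gamma$

The first application keeps the set of functions, the radius and the dimension of Theorem 1.

**Theorem 3** *If $\text{M-fat}_{\Delta\mathcal H^\gamma}(\gamma/8)\le d$, then*
$$\mathcal N(\gamma/2,\Delta\mathcal H^\gamma,n)\le(eQ^3)^d\Big(\frac{8enQ}d\Big)^{d\sqrt{\log_{3/2}(2nQ^2/d)}}.$$
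*In particular,*
$$\ln\mathcal N(\gamma/2,\Delta\mathcal H^\gamma,n)\le C\,d\ln^{3/2}(enQ/d).$$
*The last bound still holds if $\gamma/8$ is replaced by any $\epsilon<\gamma/6$, with $C$ depending only on $\epsilon/\gamma$.*

**Proof** Each value of a function of $\Delta\mathcal H^\gamma$ has one component in $[0,\gamma]$ and the others in $[-\gamma,0]$. Hence $\Lambda(\gamma/2)\le Q$.

Choose $\eta$ with $3\epsilon+\eta/2\le\gamma/2$. For $\epsilon=\gamma/8$ we take $\eta=\gamma/4$, so that $G=8$. Set
$$\sigma_0=\tfrac13,\qquad\lambda=\tfrac23,\qquad\alpha=\sqrt{\log_{3/2}(2nQ^2/d)}\ge2.$$
We prove (5) for $r=\gamma/2$, now with $C_i=Q^i$ for $i<3d$ and $C_i=(1+d/n)C_{i-1}$ otherwise.

Only the indecomposable case of the induction changes. Covering the range at $x$ gives $N_I(E)\le Q\,N_{I-x}(E)$ for every set $E$. Apply this to the $2Q$ sets $E^\pm_{k,2}$. The first assertion of Lemma 2 yields
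$$N_I(V)\le C_{i-1}\big(1+2Q^2\lambda^{\alpha^2}\big)S_I(V)^\alpha=C_i\,S_I(V)^\alpha.$$
Finally $C_i\le Q^{3d}e^d$ for $i\le n$, and (2) concludes the proof. ∎

For packing numbers, a term linear in $Q$ cannot be avoided, but it separates from the sample size.

**Theorem 4** *There is an absolute constant $C$ such that, if $\text{M-fat}_{\Delta\mathcal H^\gamma}(\gamma/8)\le d$, then*
$$\ln\mathcal N^{\rm int}(\gamma/2,\Delta\mathcal H^\gamma,n)\le\ln\mathcal M(\gamma/2,\Delta\mathcal H^\gamma,n)\le C\,d\,(Q+u^2).$$

**Proof** Use (1) with $r'=3\gamma/16$. Then apply Theorem 2 with $j=\delta=1$ and $\Lambda(r')\le6^Q$. ∎

**Theorem 5** *Let $j\ge1$, $\delta\in(0,1]$ and $r>(2j-1)\epsilon$, and suppose that $\text{M-fat}_{\Delta\mathcal H^\gamma}(\epsilon)\le d$. Then*
$$\ln\mathcal N(\gamma/2+r,\Delta\mathcal H^\gamma,n)\le\ln\mathcal N(r,\Delta\mathcal H_+^\gamma,n)\le(1+\delta)\,d\ln Q+C\,d\,u^{1+1/j},$$
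*where $C$ depends only on $j$, $\delta$, $r/\gamma$ and $\epsilon/\gamma$.*

**Proof** Suppose that the positive part of a number $z\in[-\gamma,\gamma]$ is within $r$ of $c$. If $c>r$, then $z$ itself is within $r$ of $c$. Otherwise $z$ lies in $[-\gamma,2r]$, an interval of half-length $\gamma/2+r$. Applying this to each component proves the first inequality.

In any shattering by $\Delta\mathcal H^\gamma_+$, the witnesses satisfy $b_i\ge\epsilon$. The same shattering is thus achieved by $\Delta\mathcal H^\gamma$, so $\text{M-fat}_{\Delta\mathcal H_+^\gamma}(\epsilon)\le d$ and Lemma 3 applies.

Consider one part of the partition. Its unlisted components lie in $[0,2\epsilon)$ and are within $r$ of the constant $\epsilon$. Its listed components form a set of real-valued functions on the pairs $(x,k)$ with $k\in L(x)$. There are at most $n\ell$ such pairs. Two pairs with the same $x$ cannot be shattered, because the two values are never both positive. This set of real-valued functions therefore has dimension at most $d$ at scale $\epsilon$.

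Since $\ln(en\ell/d)\le(1+1/\delta)u$, Theorem 2 with $Q=1$ covers the part by $\exp(O(d\,u^{1+1/j}))$ balls. It remains to multiply by the number of parts. ∎

The last step uses the real-valued case only as a black box, at the same radius and scale. Any sharper lemma for real-valued functions thus carries over to $\Delta\mathcal H^\gamma_+$, with the categories contributing $(1+\delta)d\ln Q$.

## 4 Lower Bounds on the Covering Numbers

### 4.1 Elementary constructions

A model defined on $d$ points has dimension at most $d$. Two such models will be used.

**(E1)** Let $q\ge2$. Independently at each point, take $h(x)=(0,2v_2,\dots,2v_Q)$, where each $v_k$ ranges over $q$ equally spaced values from $-\gamma$ to $0$. Then $\Delta h_k(x)=v_k$ for $k\ge2$. So $\Delta\mathcal H^\gamma$ contains $q^{(Q-1)d}$ functions at pairwise distance at least $\gamma/(q-1)$.

**(E2)** Independently at each point, let $h(x)$ be $2\gamma$ times a vector of the canonical basis. This gives $Q^d$ functions, at pairwise distance $2\gamma$ in $\Delta\mathcal H^\gamma$ and $\gamma$ in $\Delta\mathcal H^\gamma_+$.

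We also need two operations.

**(E3)** To a function $f$ with values in $[-\gamma,\gamma]$, associate $h=(f,-f,-3\gamma,\dots,-3\gamma)$. Its clipped margin function is $(f,-f,-\gamma,\dots,-\gamma)$. This turns a set of real-valued functions into a model with the same distances and the same dimension.

**(E4)** The sum of $p$ copies of a set of functions is defined on $p$ disjoint copies of the domain, with an independent choice of function on each. Its dimension is at most $p$ times the original one.

### 4.2 Principle of the construction

The next lemma adapts a device of Pabbaraju [11]. Variables are arranged in rows, and conditions on different rows are made to overlap through random prefixes of variable length.

Let $\Sigma$ be a finite alphabet and $\Omega\subset\Sigma^K$. An element $\omega$ of $\Omega^K$ is viewed as a $K\times K$ array with rows $\omega^1,\dots,\omega^K$. Suppose that some triples $(v,v',J)$ are declared *admissible*. In such a triple, $v,v'\in\Omega$, the set $J\subset[K]$ has at least $K/2$ elements, and $v_i\ne v'_i$ for all $i\in J$.

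**Lemma 4** *There is a set $\mathcal T$ of at most $(4|\Sigma|^{12})^K$ points with the following properties. Each $t\in\mathcal T$ carries a row index $b_t$, an admissible triple $(v_t,v'_t,J_t)$ and two sets $X_t,Y_t\subset\Omega^K$.*

1. *The row $\omega^{b_t}$ equals $v_t$ on $X_t$ and $v'_t$ on $Y_t$.*
2. *If $(\omega^b,\tilde\omega^b,J)$ is admissible for some $b$ and $J$, then $\omega\in X_t$ and $\tilde\omega\in Y_t$ for some $t$.*
3. *Any two points can be named $t$ and $t'$ so that, for some $i\in J_{t'}$, the entry $\omega^{b_{t'}}_i$ is constant on $X_t$ and constant on $Y_t$.*

**Proof** Draw $K$ infinite sequences $\xi_1,\dots,\xi_K$ whose terms are independent and uniform in $[K]$. For $|J|\ge K/2$, let $\rho_b(J)$ be the first index at which $\xi_b$ takes a value in $J$. This is a geometric variable of parameter $p\ge1/2$, so
$$\mathbb E\,(4/3)^{\rho_b(J)}=\frac{4p}{4p-1}\le2.$$
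By Markov's inequality,
$$P\Big(\sum_b\rho_b(J)\ge5K\Big)\le\big(2\,(3/4)^5\big)^K<2^{-K}.$$
We can therefore fix sequences for which this sum is below $5K$ for every such $J$.

Let $W(b,J)$ consist of all the positions of row $b$, together with the positions
$$(b',\xi_b(l)),\qquad b'\in[K],\quad l\le\rho_{b'}(J).$$
It has at most $6K$ elements. A point of $\mathcal T$ consists of $b$, $J$ and two maps from $W(b,J)$ to $\Sigma$ whose restrictions to row $b$ form an admissible triple with $J$. The sets $X_t$ and $Y_t$ consist of the arrays extending the first map and the second map respectively. There are at most $K2^K|\Sigma|^{12K}$ points, and the first two properties are immediate.

For the third, take two points with parameters $(b,J)$ and $(b',J')$, named so that $\rho_{b'}(J)\ge\rho_b(J')$. Then $i=\xi_b(\rho_b(J'))$ belongs to $J'$, and the position $(b',i)$ belongs to $W(b,J)$. ∎

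### 4.3 Optimality of Theorem 4

For covers with arbitrary centers, lower bounds of order $du^2$ are known for real-valued functions [4, 11]. We need a family in which all pairs are separated, and we need it at exactly the parameters of Theorem 1.

**Lemma 5** *For every $K\ge1$, there are $2^{K^2}$ functions $g_\omega$ from a set of at most $2^{50K}$ points into $\{-1,0,1\}$ such that:*

1. *for every ordered pair $\omega\ne\tilde\omega$, some point $t$ has $g_\omega(t)=-1$ and $g_{\tilde\omega}(t)=1$;*
2. *on no two points do all four patterns of $\{-1,1\}^2$ occur.*

**Proof** Let $|\Sigma|=16$. At most $2^K16^{K/2}=8^K$ words are within Hamming distance $K/2$ of a given word. A greedy choice thus gives a set $\Omega$ of $2^K$ words at pairwise distance at least $K/2$.

Declare admissible every ordered pair of distinct words, together with the set of positions where they differ. Apply Lemma 4, and let $g_\omega(t)$ be $-1$ if $\omega\in X_t$, $1$ if $\omega\in Y_t$, and $0$ otherwise. The first assertion follows from property 2 of that lemma. By properties 1 and 3, $X_t$ cannot meet both $X_{t'}$ and $Y_{t'}$, which gives the second. ∎

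**Theorem 6** *There is an absolute constant $c>0$ such that, for all $Q\ge3$ and $5\le d\le n$, some model satisfies $\text{M-fat}_{\Delta\mathcal H^\gamma}(\gamma/8)\le d$ and*
$$\ln\mathcal M(\gamma/2,\Delta\mathcal H^\gamma,n)\ge\ln\mathcal N^{\rm int}(\gamma/2,\Delta\mathcal H^\gamma,n)\ge c\,d\,(Q+u^2).$$

**Proof** Give the functions of Lemma 5 distinct offsets $\theta_\omega\in(0,1)$, and set
$$f_\omega=\frac\gamma4\,(g_\omega+\theta_\omega).$$
Apply the first assertion of the lemma to a pair ordered by increasing offset. It shows that any two of the $f_\omega$ are at distance greater than $\gamma/2$.

We show that their dimension at scale $\gamma/8$ is at most $5$. Suppose that $D$ points are shattered. At each such point $t$ there is a real $a_t$ such that low means $g_\omega(t)+\theta_\omega\le a_t$ and high means $g_\omega(t)+\theta_\omega\ge a_t+1$.

At most $D$ functions have an offset equal to the fractional part of some $a_t$. These fractional parts cut $(0,1)$ into at most $D+1$ open intervals. For offsets in one interval, the integer $p_t=\lfloor a_t-\theta_\omega\rfloor$ does not depend on $\omega$. Low then means $g_\omega(t)\le p_t$, and high means $g_\omega(t)\ge p_t+2$. If both occur, they mean $g_\omega(t)=-1$ and $g_\omega(t)=1$.

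By the second assertion of Lemma 5, the complete patterns realized within one interval form a family of VC dimension at most one. Sauer's lemma [13] bounds the size of such a family by $D+1$. Hence
$$2^D\le(D+1)^2+D,$$
which forces $D\le5$.

Let $K=\lfloor\log_2(n/d)/50\rfloor$. If $K\ge1$, take the sum of $\lfloor d/5\rfloor$ copies and apply (E3). The resulting model is defined on at most $n$ points and has dimension at most $d$. It has $2^{\lfloor d/5\rfloor K^2}$ functions, at pairwise distance greater than $\gamma/2$. In all cases, (E1) with $q=2$ provides $2^{(Q-1)d}$ such functions. The larger of the two models satisfies the claim. ∎

### 4.4 The exponent in Theorem 3

Theorem 3 gives the exponent $3/2$ at every scale below $\gamma/6$. We now show that no smaller exponent is possible at any scale above $\gamma/6$. The proof of the next lemma is a subspace form of the density-restoring argument of Göös et al. [7], combined with the usual estimate for the inner product of independent sources [6].

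Let $w=32K$ and $\Sigma=\mathbb F_2^w\times\mathbb F_2^w$. A word of $\Sigma^K$ is then a pair $(A,B)$ of $K\times w$ matrices, whose $i$-th letter is the pair of rows $(A_i,B_i)$. Let
$$\Omega=\{(A,B):AB^T=0\}.$$
For $|J|\ge K/2$, declare $((A,B),(A',B'),J)$ admissible when $\langle A_i,B'_l\rangle=1$ for all $i,l\in J$. The definition of $\Omega$ gives the following property of an admissible triple $(v,v',J)$.

**(P)** No word of $\Omega$ agrees with $v$ at some position of $J$ and with $v'$ at some position of $J$.

In particular $v_i\ne v'_i$ for $i\in J$, as Lemma 4 requires.

**Lemma 6** *Every subset of $\Omega$ of size at least $2^{-K^2}|\Omega|$ contains the two words of an admissible triple.*

**Proof** For fixed $A$, the equation $AB^T=0$ imposes at most $K^2$ linear conditions on $B$. So $|\Omega|\ge2^{2Kw-K^2}$. The two projections $\mathcal A$ and $\mathcal B$ of the subset thus have at least $2^{Kw-2K^2}$ elements each.

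For a subspace $U\subset\mathbb F_2^K$ and a linear map $\psi:U\to\mathbb F_2^w$, let
$$\mathcal A_{U,\psi}=\{A\in\mathcal A:\ y^TA=\psi(y)\text{ for all }y\in U\}.$$
Choose $(U,\psi)$ maximizing $|\mathcal A_{U,\psi}|\,2^{3w\dim U/4}$. Comparing with $U=\{0\}$, and using $|\mathcal A_{U,\psi}|\le2^{w(K-\dim U)}$, we obtain $w\dim U/4\le2K^2$. That is, $\dim U\le K/4$. There is thus a set $J_A$ of at least $3K/4$ coordinates that supports no nonzero vector of $U$.

Let $A$ be uniform in $\mathcal A_{U,\psi}$, and let $y_1,\dots,y_p$ be linearly independent vectors supported in $J_A$. By maximality, $(y_1^TA,\dots,y_p^TA)$ takes each value with probability at most $2^{-3wp/4}$.

Construct in the same way a set $J_B$ and a random matrix $B'\in\mathcal B$, independent of $A$. Put $J=J_A\cap J_B$, so that $|J|\ge K/2$. Let $Z$ be the $J\times J$ submatrix of $AB'^T$.

A $J\times J$ matrix $M$ of rank $p\ge1$ can be written as $\sum_{l\le p}y_lz_l^T$, with both families linearly independent. Then
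$$\langle M,Z\rangle=\sum_{l\le p}\langle y_l^TA,\ z_l^TB'\rangle.$$
This is the inner product of two independent random vectors of $\mathbb F_2^{wp}$, whose distributions have Euclidean norm at most $2^{-3wp/8}$. The Hadamard matrix of that space has operator norm $2^{wp/2}$, so
$$\big|\mathbb E(-1)^{\langle M,Z\rangle}\big|\le2^{-wp/4}=2^{-8Kp}.$$
There are at most $2^{2Kp}$ matrices of rank $p$. The sum of these absolute values over all $M\ne0$ is therefore less than one. By Fourier inversion, $Z$ takes every value with positive probability, including the matrix whose entries are all one. ∎

**Theorem 7** *There is an absolute constant $c>0$ such that, for all $\epsilon>\gamma/6$, $Q\ge3$ and $1\le d\le n$, some model satisfies $\text{M-fat}_{\Delta\mathcal H^\gamma}(\epsilon)\le d$ and*
$$\ln\mathcal N(\gamma/2,\Delta\mathcal H^\gamma,n)\ge c\,d\,u^{3/2}.$$

**Proof** Lemma 4 provides a set of at most $2^{770K^2}$ points. Let $g_\omega(t)=-3$ if $\omega\in X_t$, and $g_\omega(t)=3$ if $\omega\in Y_t$. For the other arrays, let $g_\omega(t)=-1$ if $\omega^{b_t}$ agrees with $v_t$ somewhere in $J_t$, and $g_\omega(t)=1$ otherwise. By (P), agreement with $v_t$ somewhere in $J_t$ always implies $g_\omega(t)\le-1$. Likewise, agreement with $v'_t$ implies $g_\omega(t)\ge1$.

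Suppose that two points are shattered with a gap greater than $2$ between low and high values. At each of them, either all low values equal $-3$ or all high values equal $3$. Name the points $t$ and $t'$ as in property 3 of Lemma 4. One of the sets $X_t$, $Y_t$ then contains an array that is low at $t'$ and an array that is high at $t'$. These two arrays have the same letter in row $b_{t'}$ at some position of $J_{t'}$.

If the low one has value $-3$ at $t'$, this letter is that of $v_{t'}$, so the high one has value at most $-1$. If the high one has value $3$, the low one similarly has value at least $1$. Both cases contradict the size of the gap.

Choose $\kappa$ with $\gamma/6<\kappa<\min(\epsilon,\gamma/3)$. The functions $\kappa g_\omega$ take their values in $[-\gamma,\gamma]$, and have dimension at most one at scale $\epsilon$. The sum of $d$ copies is indexed by $\Omega^{dK}$.

Consider the indices whose functions lie in one ball of radius $\gamma/2$. Since $6\kappa>\gamma$, property 2 of Lemma 4 shows that none of the $dK$ projections of this set contains the two words of an admissible triple. By Lemma 6, the ball accounts for at most a fraction $2^{-dK^3}$ of the indices. At least $2^{dK^3}$ balls are needed.

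Take $K=\lfloor(\log_2(n/d)/770)^{1/2}\rfloor$ and apply (E3). If this value is zero, then $u$ is bounded and (E2) suffices. ∎

### 4.5 Discussion

Theorems 4 and 6 give the exact order of the quantity that the proof of Theorem 1 estimates. Covers with arbitrary centers behave differently on the two sides of the radius $\gamma/2$.

Let $H(r,\epsilon)$ be the supremum of $\ln\mathcal N(r,\Delta\mathcal H^\gamma,n)$ over all models with $\text{M-fat}_{\Delta\mathcal H^\gamma}(\epsilon)\le d$. Let $H_+(r,\epsilon)$ be the supremum of $\ln\mathcal N(r,\Delta\mathcal H_+^\gamma,n)$ over the same models.

**Corollary 1** *Fix the ratios $r/\gamma$ and $\epsilon/\gamma$.*

1. *If $\epsilon<r<\gamma/2$, then as $Q/u^2\to\infty$,*
$$H(r,\epsilon)=(1+o(1))\,dQ\ln\lceil\gamma/(2r)\rceil.$$
2. *If $\gamma/2+\epsilon<r<\gamma$, then as $(\ln Q)/u^2\to\infty$,*
$$H(r,\epsilon)=(1+o(1))\,d\ln Q.$$
3. *If $\epsilon<r<\min(2\epsilon,\gamma/2)$, then uniformly in $Q\ge3$ and $1\le d\le n$,*
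$$H(r,\epsilon)=\Theta\big(d(Q+u^2)\big),\qquad H_+(r,\epsilon)=\Theta\big(d(\ln Q+u^2)\big).$$

**Proof** Let $q=\lceil\gamma/(2r)\rceil$. The sign pattern of the margin functions gives $\Lambda(r)\le Qq^Q$. All the upper bounds then follow from Theorems 2 and 5 with $j=1$, since $\delta$ is arbitrary.

For $r<\gamma/2$ we have $\gamma/(q-1)>2r$, so (E1) gives the lower bound $(Q-1)d\ln q$. The lower bounds $d\ln Q$ come from (E2).

For the terms $du^2$, choose $\kappa$ with $r<\kappa<\min(2\epsilon,\gamma/2)$, and use the nonnegative functions $\kappa(g_\omega+1)$ obtained from Lemma 5. They have dimension at most one at scale $\epsilon$, and pairwise distance greater than $2r$. Take the sum of $d$ copies, with $K$ as in Theorem 6, and apply (E3). ∎

## 5 Alternative Approaches

One can regard a function with values in $\mathbb R^Q$ as a real-valued function on the pairs $(x,k)$. The fat-shattering dimension is then at most $dQ$, and (E1) shows that it can reach $d(Q-1)$. On this route, the theorem of Rudelson and Vershynin [12] gives an entropy $O(dQ\,u^{1+\theta})$, with the dimension taken at a scale proportional to $\theta$. The factor $Q$ still multiplies the term in the sample size, whereas Theorem 2 gives $O(dQ+du^{1+\theta})$. For $Q=1$, Theorem 2 is essentially their estimate with an explicit scale.

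For real-valued functions of finite dimension at scale $\epsilon$, Aiyer et al. [1] obtain an entropy $O(\ln^2n)$ at radii above $\epsilon$ and $O(\ln n)$ at radii above $4\epsilon$. The constants depend on the dimension, and hence here on $Q$. They show that the first bound is nearly attained below $2\epsilon$, and leave the radii between $2\epsilon$ and $4\epsilon$ open. The parameters of Theorem 1 correspond to the radius $4\epsilon$. The construction of Theorem 7 is real-valued, and shows that the entropy can be of order $\ln^{3/2}n$ at every radius below $3\epsilon$, already in dimension one.

Guermeur's later work [9] uses a margin Natarajan dimension and an operator that retains only the winning category and its margin. The resulting entropy bound has the order of that dimension times $\ln^2(nQ)$. Theorem 5 concerns the same information, and under the hypothesis of Definition 3 it is linear in $\ln Q$. The two dimensions differ, so neither statement contains the other.

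Finally, if only a guaranteed risk is wanted, one can follow the margin of the true category alone and use chaining [4, 10]. The improvement claimed here concerns the capacity bound itself.

## 6 Conclusions and Future Work

We have shown that the number of categories and the sample size contribute additively to the entropy of a multi-class margin model. At the parameters of the original lemma, the covering numbers lose their exponential dependence on $Q$, and the order of the packing numbers is now known for all $Q\ge3$ and $5\le d\le n$. In the two ranges of radii given by Corollary 1, the leading term for many categories is known with its constant.

Two questions remain open for covers with arbitrary centers at the radius $\gamma/2$. Theorem 7 applies only above the scale $\gamma/6$, so it does not show that the exponent $3/2$ is optimal at the scale $\gamma/8$. Nor do we know whether the power of $\ln Q$ in Theorem 3 can be lowered to one, as it is at the larger radii of Theorem 5.
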